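# Exact Retrieval Exponents of Convex Clusters on Uniform Data in High Dimensional Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much exact nearest neighbor search can gain by discarding convex clusters. The $n=e^{cd+o(d)}$ data points and the query are independent and uniform in $[0,1]^d$, and the distance is $L_p$ with $1\le p<\infty$. Cost is the number of regions tested plus the number of points scanned. We show that the optimal cost is $e^{\gamma_p(c)d+o(d)}$ with high probability, where $\gamma_p$ is given by a formula in three scalar random variables. The lower bound holds even for clusters chosen after the query is known, and an index of polynomial size approaches the exponent. The cost is linear in $n$ below a sharp threshold $c_p>0$ and polynomially sublinear above it. For the Euclidean distance, the linear range includes all $n\le1.08^d$, and $e^{\gamma_2(c)}\to\sqrt2$ as $c\to\infty$. Indexes of linear size attain both the Euclidean threshold and this limit.

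# Chapter 1: Introduction

Many data structures for nearest neighbor search enclose groups of points in boxes, balls or polytopes, and skip a group whose region is too far from the query. This works well in few dimensions and badly in many. We ask how many points are needed before it starts to work, and what it costs from then on.

[Sch01] studies this curse of dimensionality through convex hulls, since a lower bound for hulls applies to every convex shape. For uniform data, Theorem 3.2 of that paper bounds the approximation error of a hull from below, asymptotically by $1-\sqrt3/2$ times the nearest neighbor distance. The paper concludes that the relative retrieval cost tends to 100% for $L_2$, and its Theorem 4.2 states the same for $L_1$. These arguments need the nearest and farthest distances to be asymptotically equal, which fails when $n$ is exponential in $d$.

[WSB98] and [SR06] reach the same conclusion for convex clusters with $n$ fixed, the latter for general distributions with concentrated distances. For $\ln n=o(d)$, [VP09] proves a linear lower bound for pivot tables, and [Pes13] proves an $\Omega(n^{1/4})$ bound for metric trees whose decision functions have limited VC dimension. [BD26] reaches exponential $n$ for the round-robin k-d tree, with non-asymptotic bounds for each fixed query. For uniform data and constant leaf size, its lower bound shows that all leaves are visited up to about $n=1.038^d$. Its upper bound, for leaves of at least logarithmic size, is $4(8\sqrt{2\pi e})^d\approx4\cdot33^d$ visited cells.

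In this paper we treat all convex indexes at once, for uniform data and queries with $n=e^{cd+o(d)}$ and $1\le p<\infty$. As in [Sch01], the work of computing the distance to a hull is not analyzed; here each such test costs one unit. The following results hold with high probability as $d\to\infty$.

1. We find the exact exponent $\gamma_p(c)$ of the optimal cost for every $c>0$ (Theorem 3.2). The lower bound allows unlimited storage, and the upper bound uses polynomial storage.
2. There is a sharp threshold $c_p>0$. Below it, every convex index costs $\Omega(n)$, and clusters larger than a constant have relative cost tending to 100%. Above it, $\gamma_p(c)<c$ (Theorem 3.3).
3. For $L_2$ we have $e^{c_2}>1.08$, and above $c_2$ a single partition of the data is already sublinear (Theorem 4.1).
4. For $L_2$ the optimal cost is $(\sqrt2\pm\varepsilon)^d$ once $c$ is large enough in terms of $\varepsilon$, and a tree of linear size attains it (Theorem 4.2).

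The idea that averages of cluster points lie closer to the query than the points themselves is present in [WSB98, Sch01, SR06]. We quantify it with two standard tools of rate-distortion theory, the random coordinate argument and type covering [CK11]. These were applied to similarity queries on compressed individual points in [AYZ97, IW13]. The base $\sqrt2$ also occurs in an upper bound for graph-based search on the sphere [PS20]. Our bounds do not apply to graph search, hashing or non-convex regions.

Chapter 2 estimates how many data points a distant convex set can hold. Chapter 3 derives the retrieval costs. Chapter 4 treats the Euclidean distance with linear storage, and Chapter 5 concludes.

# Chapter 2: Statistical Analysis of Convex Sets

Fix $1\le p<\infty$ and $c>0$. The query $q$ and the $n$ data points are independent and uniform in $[0,1]^d$. Unless stated otherwise, $n=e^{cd+o(d)}$. We write *whp* for "with probability tending to 1 as $d\to\infty$".

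| Symbol | Meaning |
|---|---|
| $\ell(q,y)$ | $\lVert q-y\rVert_p^p/d$ |
| $\ell(q,K)$ | $\inf_{y\in K}\ell(q,y)$ |
| $pdist_{nn}$, $\ell_{nn}$ | nearest neighbor distance of $q$, and $pdist_{nn}^p/d$ |
| $\mu$, $P_0$ | uniform laws on $[0,1]$ and $[0,1]^2$ |
| $\mathcal P$ | laws of pairs $(Q,X)\in[0,1]^2$ with $Q$ uniform |
| $\mathrm{emp}(q,x)$ | empirical law of the $d$ pairs $(q_i,x_i)$ |
| $T(P,\eta)$ | all $x\in[0,1]^d$ with $\mathrm{emp}(q,x)$ at distance less than $\eta$ from $P$ |

Table 2.1: Notation

Distances between laws are 1-Wasserstein distances. They induce weak convergence, their balls are convex, and $\mathcal P$ is compact. The set $T(P,\eta)$ depends on $q$.

For $X\in[0,1]$, the conditional differential entropy is
$$h(X|W)=-\mathrm{KL}\big(\mathrm{law}(W,X)\,\|\,\mathrm{law}(W)\otimes\mu\big)\in[-\infty,0].$$
By the standard properties of relative entropy, it is concave and upper semicontinuous in the joint law. It does not decrease when $W$ is replaced by a function of $W$. For $P\in\mathcal P$ we put $h(P)=h(X|Q)$. Only $P_0$ has $h(P)=0$.

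For $c\ge0$ let
$$\delta(c)=\min\{E_P|Q-X|^p:\ P\in\mathcal P,\ h(P)\ge-c\}.$$
The minimum exists by compactness, and it is positive because $X=Q$ gives $h=-\infty$. The function $\delta$ is convex and non-increasing. It tends to zero, as one sees by drawing $X$ uniformly from a short grid interval containing $Q$. Hence it is strictly decreasing, and it is continuous for $c>0$.

**Definition 2.1** *A* centroid variable *for $P\in\mathcal P$ is a variable $Z\in[0,1]$, defined jointly with $(Q,X)\sim P$, such that $E[X|Q,Z]=Z$. With $\sup\emptyset=-\infty$, let*
$$F(P,t)=\sup\{h(X|Q,Z):\ Z\text{ a centroid variable for }P,\ E|Q-Z|^p\ge t\}.$$

Clearly $F(P,t)\le h(P)$. The function $F$ controls the volume of distant convex sets.

**Theorem 2.1** *Let $P\in\mathcal P$, $t\ge0$ and $a>F(P,t)$. There is $\eta>0$ such that for all $d$, all $q\in[0,1]^d$ and all convex $K$ with $\ell(q,K)\ge t-\eta$,*
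$$\mathrm{vol}(K\cap T(P,\eta))\le e^{ad}.$$

**Proof.** Otherwise, for each $\eta=1/j$ there are $d,q,K$ for which $A=K\cap T(P,1/j)$ has volume greater than $e^{ad}$. Let $Y$ be uniform on $A$. Its mean $y$ lies in the closure of $K$. Choose a coordinate $i$ uniformly and independently, and put
$$(Q_j,X_j,Z_j)=(q_i,Y_i,y_i).$$
Then $E[X_j|Q_j,Z_j]=Z_j$ and $E|Q_j-Z_j|^p=\ell(q,y)\ge t-1/j$. The law of $(Q_j,X_j)$ is the average of $\mathrm{emp}(q,Y)$, so it is within $1/j$ of $P$. Subadditivity of entropy gives
$$a<\frac{\ln\mathrm{vol}A}{d}=\frac{h(Y)}d\le h(X_j|i)\le h(X_j|Q_j,Z_j).$$

Take a weak limit $(Q,X,Z)$ along a subsequence. The identities $E[(X_j-Z_j)f(Q_j,Z_j)]=0$ for continuous $f$ pass to the limit, so $Z$ is a centroid variable for $P$. Moreover $E|Q-Z|^p\ge t$, and $h(X|Q,Z)\ge a$ by upper semicontinuity. This contradicts $a>F(P,t)$. □

We next collect standard large deviation facts in the form that we need. Part (d) is a version of the generalized asymptotic equipartition property [DK02].

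**Theorem 2.2** *Let $P\in\mathcal P$.*

*(a) If $a>h(P)$, then for some $\eta>0$ the set $T(P,\eta)$ whp holds at most $e^{(c+a)d}$ data points.*

*(b) If $-c<a<h(P)$, then for every $\eta>0$ it whp holds at least $e^{(c+a)d}$ data points.*

*(c) Given any numbers $\eta_P>0$, $P\in\mathcal P$, there is a fixed finite family of laws $P$ whose sets $T(P,\eta_P)$ whp cover $[0,1]^d$.*

*(d) $\ell_{nn}\to\delta(c)$ in probability.*

**Proof.** (a) Apply Theorem 2.1 with $t=0$, $K=[0,1]^d$ and an exponent strictly between $h(P)$ and $a$. Then use Markov's inequality.

(b) Let $a<a'<h(P)$, and let $f$ be the conditional density of $X$ given $Q$. Draw $Y_i$ from $f(\cdot|q_i)$ independently. The pairs $(q_i,Y_i)$ are independent with law $P$. By the law of large numbers, whp $Y\in T(P,\eta)$ and $\prod_if(Y_i|q_i)\le e^{-a'd}$. So whp this event has conditional probability at least $1/2$ given $q$, which forces $\mathrm{vol}\,T(P,\eta)\ge e^{a'd}/2$. Chebyshev's inequality for the binomial count finishes the proof.

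(c) Finitely many of the open balls with centers $P$ and radii $\eta_P$ cover $\mathcal P$. The laws on $[0,1]^2$ outside these balls form a compact set, so their first marginals stay a positive distance from $\mu$. But the empirical law of the coordinates of $q$ converges to $\mu$.

(d) Fix $\varepsilon>0$. If $h(P)<-c$, use (a) to choose $\eta_P$ so that $T(P,\eta_P)$ whp holds no data point. Otherwise $E_P|Q-X|^p\ge\delta(c)$, and we choose $\eta_P$ so that $\ell(q,x)\ge\delta(c)-\varepsilon$ on $T(P,\eta_P)$. Now (c) gives $\ell_{nn}\ge\delta(c)-\varepsilon$ whp. For the upper bound, apply (b) with small $\eta$ to a minimizer for $\delta(c')$, where $c'<c$ is close to $c$. □

The next bound holds for all convex sets simultaneously. It therefore covers clusters that depend on both the data and the query.

**Theorem 2.3** *Let $P\in\mathcal P$, $t>0$ and $a>F(P,t)$. There are $\eta>0$ and an integer $M\ge1$ such that whp every convex $K$ with $\ell(q,K)\ge t-\eta$ holds fewer than $\max\{M,e^{(c+a)d}\}$ data points of $T(P,\eta)$.*

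**Proof.** Choose $F(P,t)<a'<a$. Choose $\eta<t/2$ so that Theorem 2.1 holds with $a'$ and $2\eta$. Put
$$\xi=(t-\eta)^{1/p}-(t-2\eta)^{1/p}.$$
Fix a $\xi$-net of the unit sphere of the dual norm with at most $(1+2/\xi)^d$ elements.

Separating $K$ from the open ball around $q$ gives a dual unit vector $u$ with $\langle u,y-q\rangle\ge((t-\eta)d)^{1/p}$ on $K$. Let $u'$ be a net point within $\xi$ of $u$. Since $\|y-q\|_p\le d^{1/p}$ in the cube, $K\cap[0,1]^d$ lies in the halfspace
$$H_{u'}=\{y:\langle u',y-q\rangle\ge((t-2\eta)d)^{1/p}\}.$$
Hölder's inequality gives $\ell(q,H_{u'})\ge t-2\eta$.

Given $q$, the number of data points in $H_{u'}\cap T(P,\eta)$ is therefore binomial with mean at most $ne^{a'd}$. For large $d$, it reaches $m=\lceil\max\{M,e^{(c+a)d}\}\rceil$ with probability at most
$$(e\,ne^{a'd}/m)^m\le e^{-(a-a')dM/2}.$$
If $M$ is large enough, the sum of these probabilities over the net tends to zero. □

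Theorem 2.3 and the lower bound in Theorem 2.2(d) use only $n\le e^{cd+o(d)}$.

# Chapter 3: Retrieval Costs of Convex Indexes

**Definition 3.1** *A* convex index *stores clusters of data points, each enclosed in a convex region. A search may discard a cluster after testing that its region is at least as far from $q$ as some scanned point. It ends when every data point has been scanned or lies in a discarded cluster. Its* cost *is the number of regions tested plus the number of points scanned.*

Clusters may overlap or be nested, and the search may select them in any way. For upper bounds we use convex hulls and open them in order of increasing distance. This search opens only regions within distance $pdist_{nn}$ of the query [HS95].

Let $\chi$ be the least number of convex sets $K$ with $\ell(q,K)\ge\ell_{nn}$ that cover the data. The discarded regions and the scanned points form such a cover. Hence, for every convex index,
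$$\text{cost}\ge\chi. \tag{3.1}$$

We will show that the exponent of $\chi$ is
$$\boxed{\ \gamma_p(c)=\sup_{P\in\mathcal P}g(P),\qquad g(P)=h(P)-\max\{-c,\ F(P,\delta(c))\}.\ }$$
Informally, $g(P)$ compares the number of data points of type $P$ with the number that one discarded cluster can hold. Since $g(P_0)\ge0$ and $g(P)\le c+h(P)$, we have $0\le\gamma_p(c)\le c$.

## 3.1 Covering by Convex Hulls

**Theorem 3.1** *Let $P\in\mathcal P$ and $b>\max\{0,g(P)\}$. There is $\eta>0$ such that whp the data points of $T(P,\eta)$ are covered by at most $e^{bd}$ sets, each of which is a single data point or a convex set $K$ with $\ell(q,K)\ge\delta(c)+\eta$.*

**Proof.** If $c+h(P)<b$, single points suffice by Theorem 2.2(a). So assume $c+h(P)\ge b$. Then $h(P)>-c$ and $F(P,\delta(c))>h(P)-b$.

Divide $[0,1]$ into $k$ equal intervals, and let a hat denote rounding to the interval midpoint.

*Step 1: a strict margin.* We claim that some centroid variable satisfies
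$$h(X|Q,Z)>h(P)-b,\qquad E|Q-Z|^p>\delta(c). \tag{3.2}$$
The definition of $F$ supplies $Z$ with the first inequality and the weak form of the second. Since $\delta$ is strictly decreasing, $E|Q-X|^p\ge\delta(-h(P))>\delta(c)$. So for large $k$ the centroid variable $Z'=E[X|Q,\hat X]$ has $E|Q-Z'|^p>\delta(c)$. It also has $h(X|Q,Z')\ge h(P)-\ln k>-\infty$.

Mix the law of $(Q,X,Z')$ into that of $(Q,X,Z)$ with a small weight. The centroid condition is linear in the law and $h$ is concave, so the mixture satisfies (3.2).

*Step 2: rounding.* Fix this $Z$ and choose $k$ anew. Write $H$ and $I$ for discrete entropy and mutual information. For a law $\tau$ of three midpoints $(U,V,W)$ put
$$I_\tau=I(V;W|U),\qquad L_\tau=\big(E\,|U-E[V|U,W]|^p\big)^{1/p}.$$
Both are continuous in $\tau$. Let $\tau_k$ be the law of $(\hat Q,\hat X,\hat Z)$.

Data processing gives $H(\hat X|\hat Q,\hat Z)-\ln k\ge h(X|Q,Z)$. Also $H(\hat X|\hat Q)-\ln k=h(P_k)$, where $P_k$ spreads the mass of $P$ uniformly over each grid square. Since $P_k\to P$, upper semicontinuity gives
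$$\limsup_kI_{\tau_k}\le h(P)-h(X|Q,Z)<b.$$
From $E[X|\hat Q,\hat Z]=E[Z|\hat Q,\hat Z]$ we get $|E[\hat X|\hat Q,\hat Z]-Z|\le3/(2k)$. Thus $L_{\tau_k}\ge(E|Q-Z|^p)^{1/p}-2/k$.

We can therefore fix $k$, numbers $b'<b$ and $\eta_0>0$, and a neighborhood $\mathcal N$ of $\tau_k$ such that
$$I_\tau\le b',\qquad L_\tau-1/k\ge(\delta(c)+\eta_0)^{1/p}\qquad(\tau\in\mathcal N). \tag{3.3}$$

*Step 3: the cells.* The *type* of a tuple of words is the empirical law of their coordinates. For $\tau\in\mathcal N$ and a word $w$ of $d$ midpoints, let
$$C(\tau,w)=\{x\in[0,1]^d:\ (\hat q,\hat x,w)\text{ has type }\tau\}.$$
For $y$ in this cell, the average of $y_i$ over the positions with $(\hat q_i,w_i)=(u,z)$ is within $1/(2k)$ of $E_\tau[V|U=u,W=z]$. These constraints are linear, so they hold on the convex hull of the cell. Apply Jensen's inequality within each class of positions, and then Minkowski's inequality to remove the two rounding errors. This gives
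$$\ell(q,y)^{1/p}\ge L_\tau-1/k$$
on the hull. By (3.3), the hull satisfies $\ell(q,\cdot)\ge\delta(c)+\eta_0$.

*Step 4: counting.* The law $P$ has a density, so the grid lines have $P$-measure zero. Hence, for small $\eta\le\eta_0$, the type of $(\hat q,\hat x)$ is as close as we wish to the law of $(\hat Q,\hat X)$ for all $x\in T(P,\eta)$. Split each class of positions with equal $(\hat q_i,\hat x_i)$ in proportion to the conditional law of $\hat Z$, up to integer rounding and arbitrarily for null classes. For large $d$ this places $x$ in a cell with $\tau\in\mathcal N$.

Fix such a $\tau$ with a nonempty cell $C(\tau,w)$. Let $S$ be the set of words $\hat x$ for which the type of $(\hat q,\hat x)$ is the $(U,V)$-marginal of $\tau$. The multinomial estimates [CK11] give $|S|\le e^{dH_\tau(V|U)}$, while the cell accounts for at least $e^{dH_\tau(V|U,W)-O(\ln d)}$ words of $S$.

The coordinate permutations fixing $\hat q$ act transitively on $S$. So the cell of a randomly permuted $w$ covers any given word of $S$ with probability $\beta\ge e^{-b'd-O(\ln d)}$. As $|S|\le k^d$, some choice of $\lceil(d\ln k+1)/\beta\rceil$ such cells covers $S$. There are only polynomially many types, so at most $e^{bd}$ hulls cover $T(P,\eta)$ for large $d$. □

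## 3.2 The Exact Exponent

**Theorem 3.2 (Main theorem)** *Let $1\le p<\infty$ and $c>0$. Let the query and $n=e^{cd+o(d)}$ data points be independent and uniform in $[0,1]^d$. Then*
$$\frac1d\ln\chi\to\gamma_p(c)\quad\text{in probability.}$$
*For every $\varepsilon>0$, whp all convex indexes cost at least $e^{(\gamma_p(c)-\varepsilon)d}$. Conversely, there is a convex index of size $n^{O(1)}$, built from the data alone, which whp costs at most $e^{(\gamma_p(c)+\varepsilon)d}$. The exponent of its size depends on $p,c,\varepsilon$.*

**Proof.** Let $g(P)>0$, and choose
$$\max\{-c,F(P,\delta(c))\}<a<a'<h(P).$$
Take $\eta$ from Theorem 2.3 with $t=\delta(c)$. Whp $\ell_{nn}\ge\delta(c)-\eta$, so each set in a cover defining $\chi$ holds fewer than $e^{(c+a)d}$ data points of $T(P,\eta)$. By Theorem 2.2(b) there are whp at least $e^{(c+a')d}$ such points. Hence $\chi\ge e^{(a'-a)d}$, where $a'-a$ can be arbitrarily close to $g(P)$. Together with $\chi\ge1$ and (3.1), this proves the lower bounds.

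For the upper bound, apply Theorem 3.1 to every $P$ with $b=\gamma_p(c)+\varepsilon/2$. Pass to a finite family by Theorem 2.2(c), and let $\eta$ be the smallest of its margins. Whp the data are covered by $O(e^{bd})$ single points and convex sets with $\ell(q,K)\ge\delta(c)+\eta$. Whp also $\ell_{nn}<\delta(c)+\eta/2$. Thus $\chi=O(e^{bd})$.

To obtain an index, choose $k$ with
$$(\delta(c)+\eta)^{1/p}-1/k\ge(\delta(c)+\eta/2)^{1/p},$$
and divide $[0,1]^d$ into $k^d$ equal cubes. Call a set of data points admissible for a cube if it is a single point, or if its hull $K$ has $\ell(q',K)\ge\delta(c)+\eta/2$ for all $q'$ in that cube. For each cube, store a partition of the data into the fewest admissible sets. The total size is $O(nk^d)=n^{O(1)}$.

The search uses the partition of the cube containing $q$. By the cover above and the triangle inequality, this partition whp has $O(e^{bd})$ parts, and only its single points can be scanned. □

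## 3.3 Relative Costs and the Approximation Error

For a partition of the data, the *relative cost* is the fraction of points lying in scanned clusters. For clusters of equal size this is the quantity studied in [Sch01]. The *approximation error* of a cluster is the distance from $q$ to its nearest point minus the distance from $q$ to its hull. Define
$$G(c)=\sup\{E|Q-Z|^p:\ Z\text{ a centroid variable for }P_0,\ h(X|Q,Z)\ge-c\}.$$
This function is concave and non-decreasing, hence continuous for $c>0$. Pinsker's inequality makes $G$ and $\delta$ continuous at zero as well, where
$$G(0)=\frac{2^{-p}}{p+1}<\frac2{(p+1)(p+2)}=\delta(0).$$
Since $\delta$ decreases strictly to zero, the equation $G(c)=\delta(c)$ has a unique root $c_p>0$.

**Theorem 3.3** *Let $0<c<c_p$, $n\le e^{cd+o(d)}$ and $G(c)<t<\delta(c)$. There is a constant $M$ such that whp, for a suitable set of $n-o(n)$* regular *data points, the following hold.*

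*(a) Every cluster with at least $M$ regular points has approximation error at least*
$$\big(1-(t/\delta(c))^{1/p}-o(1)\big)\,pdist_{nn}.$$

*(b) Every partition into clusters of at least $2M$ points has relative cost $1-o(1)$.*

*(c) Every convex index costs at least $n/(2M)$.*

*In particular $\gamma_p(c)=c$ for $c<c_p$. For $c>c_p$ we have $\gamma_p(c)<c$.*

**Proof.** Choose $c'>c$ with $G(c')<t$. Then $F(P_0,t)\le-c'<-c$. Apply Theorem 2.3 with $a=-c$, and call the data points of $T(P_0,\eta)$ regular. By the law of large numbers and Markov's inequality, whp only $o(n)$ points are not regular.

Whp every convex set $K$ with $M$ regular points has $\ell(q,K)<t$, whereas $\ell_{nn}\ge\delta(c)-o(1)>t$. The error of such a cluster is at least $pdist_{nn}-(td)^{1/p}$, which gives (a). Moreover, every discarded cluster has fewer than $M$ regular points, which gives (c). In (b), at least half of the points of each discarded cluster are therefore not regular, so the discarded clusters hold $o(n)$ points.

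Now let $c>c_p$. Choose $c'<c$ with $G(c')>\delta(c)$. Then $F(P_0,\delta(c))\ge-c'$, so $g(P_0)\le c'<c$. Every other $P$ has $g(P)\le c+h(P)<c$. Apply Theorem 3.1 with an exponent $b_P<c$ for each $P$, and pass to a finite family by Theorem 2.2(c). This gives $\chi=O(e^{bd})$ whp for some $b<c$. Theorem 3.2 then yields $\gamma_p(c)<c$. □

If $p=2$ and $\ln n=o(d)$, we may take $c$ arbitrarily small and $t$ close to $G(0)$. The factor in (a) then approaches $1-1/\sqrt2\approx0.293$, with $M$ depending on the accuracy. For clusters with that many regular points, this improves the factor $1-\sqrt3/2\approx0.134$ of [Sch01].

# Chapter 4: Euclidean Distance and Linear Storage

The index of Theorem 3.2 stores each point many times. For $p=2$, assumed from now on, we show that replication changes neither the threshold nor the limit of the exponent. Every centroid variable satisfies the orthogonality relation
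$$E(Q-X)^2=E(Q-Z)^2+E(X-Z)^2. \tag{4.1}$$

## 4.1 The Threshold

Let $D(c)=\inf\{E(X-Y)^2: I(X;Y)\le c\}$, with $X$ uniform on $[0,1]$, be the distortion-rate function. It is continuous and satisfies $D(c)\le e^{-2c}/12$. Shannon's coding theorem states that for $R>c$ and $\Delta>D(c)$ there are a block length $k$ and a quantizer of $k$ independent copies of $X$ with at most $e^{kR}$ values and mean squared error at most $\Delta$ per coordinate [CT06].

**Theorem 4.1** *The threshold $c_2$ is the root of*
$$D(c)+\delta(c)=\tfrac16,$$
*and $c_2>\ln1.08$. For every $c>c_2$ there are $\varepsilon>0$ and a single partition of the data, independent of the query, whose convex hulls whp give cost at most $n^{1-\varepsilon}$.*

**Proof.** Under $P_0$ we have $I(X;Z)\le-h(X|Q,Z)$, so (4.1) gives $G(c)\le1/6-D(c)$. Conversely, given $(X,Y)$, take $Q$ independent of this pair and $Z=E[X|Y]$. This shows $G(c)=1/6-D(c)$.

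*The numerical bound.* We use the inequality $\mathrm{KL}(\sigma\|\sigma_0)\ge E_\sigma f-\ln E_{\sigma_0}e^f$. Since $\ln E_\mu e^{\beta(X-1/2)}\le\beta^2/24$, a law with mean $z$ has divergence at least $6(z-1/2)^2$ from $\mu$. Under $P_0$ we also have $E(Q-Z)^2=1/12+E(Z-1/2)^2$. Therefore $G(c)\le1/12+c/6$.

Next take $f=-\frac52(Q-X)^2$. Summing the following alternating series through $j=8$ shows that
$$E_{P_0}e^f=\sum_{j\ge0}\frac{(-5/2)^j}{j!\,(2j+1)(j+1)}<0.726<e^{-0.32}.$$
Hence $\delta(c)\ge\frac25(0.32-c)$. At $c=0.077>\ln1.08$ we obtain $G(c)<0.097<\delta(c)$.

*The partition.* We use a product quantizer, as in [JDS11]. Translate the cube to $[-\frac12,\frac12]^d$. Since $c>c_2$, there are $R<c$ and a quantizer $\phi$ on blocks of some length $k$, with at most $e^{kR}$ values and error
$$\Delta<\min\{1/12,\ 1/6-\delta(c)\}.$$
We may assume that each value is the centroid of its cell, since this only lowers the error. With $s=1/12-\Delta>0$, a uniform block $B$ then satisfies
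$$E\langle B,\phi(B)\rangle=E\|\phi(B)\|^2=ks.$$
Because $1/12+s>\delta(c)$, we can fix $0<\eta<s$ with
$$\frac1{12}-3\eta+\frac{(s-\eta)^2}{s+\eta}>\delta(c)+\eta. \tag{4.2}$$

Define $z(x)$ by applying $\phi$ block by block and setting the fewer than $k$ remaining coordinates to zero. Call $x$ *good* if
$$\langle x,z(x)\rangle\ge(s-\eta)d\quad\text{and}\quad\|z(x)\|^2\le(s+\eta)d.$$
By Hoeffding's inequality, a point fails to be good with probability at most $e^{-\kappa d}$, for some $\kappa>0$ and large $d$. Such points form clusters by themselves. Group the good points by $z(x)$, and cut each group into as few clusters as possible of at most $m=\lceil e^{\eta^2d}\rceil$ points.

Call a good cluster *exposed* if one of its points has $\langle q,x\rangle>\eta d$. Given the data, this has probability at most $me^{-8\eta^2d}$, again by Hoeffding's inequality. Each $y$ in the hull of an unexposed good cluster satisfies
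$$\langle q,y\rangle\le\eta d,\qquad\|y\|^2\ge\frac{\langle y,z\rangle^2}{\|z\|^2}\ge\frac{(s-\eta)^2}{s+\eta}\,d,$$
where $z$ is the common value of $z(x)$. Whp $\|q\|^2\ge(1/12-\eta)d$ and $\ell_{nn}<\delta(c)+\eta$. Then (4.2) shows that all these clusters are discarded.

It remains to count all clusters, the points that are not good, and the points of exposed clusters. Their expected total is at most
$$e^{Rd}+n/m+2ne^{-\kappa d}+nme^{-8\eta^2d}\le n^{1-2\varepsilon}$$
for some $\varepsilon>0$ and large $d$. Markov's inequality completes the proof. □

## 4.2 Many Data Points

Put $v(c)=e^{-2c}/(2\pi e)$. If $\theta$ is the radius of a ball of volume $1/n$, Stirling's formula gives $\theta^2/d\to v(c)$.

**Theorem 4.2** *For $c>0$, let $c'\ge0$ be the least number with $\delta(c')\le\delta(c)+v(c)$. Then*
$$0<c-c'\le\gamma_2(c)\le\bar\gamma(c):=\frac12\ln\Big(1+\frac{\delta(c)}{v(c)}\Big).$$
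*For every $\varepsilon>0$ there is a randomized tree of convex hulls, independent of the query, which has $O(n)$ nodes, stores each point in one leaf, and whp costs at most $e^{(\bar\gamma(c)+\varepsilon)d}$. Both $c-c'$ and $\bar\gamma(c)$ tend to $\frac12\ln2$ as $c\to\infty$.*

**Proof.** *The lower bound.* Continuity of $\delta$ gives $c'<c$. Let $P$ attain $\delta(c')$. By (4.1), a centroid variable with $E(Q-Z)^2\ge\delta(c)$ has $E(X-Z)^2\le v(c)$. Since the normal law maximizes entropy for a given second moment,
$$h(X|Q,Z)\le\tfrac12\ln(2\pi e\,v(c))=-c.$$
Thus $F(P,\delta(c))\le-c$, and $g(P)=c+h(P)\ge c-c'$.

*The tree.* Fix $A>1$, $\lambda>1$ and $\zeta>0$. Let $\alpha_j=A\sqrt d\,\lambda^{-j}$, and let $J$ be the first level with $\alpha_J\le\theta$. The number $J$ stays bounded as $d\to\infty$. By [Rog63], for fixed $\lambda>1$ a ball can be covered by $N=\lambda^de^{o(d)}$ balls whose radius is smaller by the factor $\lambda$.

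Start with the ball of radius $\alpha_0$ around the origin, and apply this covering recursively down to level $J$. Translate the whole system by a vector uniform in the ball of radius $\alpha_0-\sqrt d$ around the origin. The root ball always contains the cube. Send each data point down the tree, always to the first child ball containing it. Keep the nonempty nodes, and give each the hull of its points as its region.

There are $e^{O(d)}$ leaf balls, each of volume at most $1/n$. Each holds $d^2$ or more points with probability at most $1/(d^2)!$, so whp none does. Whp also $pdist_{nn}\le r$, where $r^2=(\delta(c)+\zeta)d$. The cost is then at most $1+(N+d^2)V$, where $V$ counts the nodes whose hull is within distance $r$ of $q$.

*One node.* Condition on $q$ and the translation, and consider a ball with center $z$ and radius $\alpha$. Put $\rho=\|q-z\|$ and $s=(\rho-r)_+$.

Suppose that the hull of this node is within $r$ of $q$. If $s>0$, one of its data points satisfies $\langle x-z,u\rangle\ge s$, where $u=(q-z)/\rho$. Therefore
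$$\|x-z-su\|^2\le\alpha^2-s^2.$$
If $s=0$, there is a data point in the ball itself. In both cases a prescribed ball of squared radius $\alpha^2-s^2$ holds a data point. This has probability at most $w^{d/2}$, where
$$w=\min\{1,(\alpha^2-s^2)_+/\theta^2\}.$$
If $w>0$, then $s^2+w\theta^2\le\alpha^2$, and the Cauchy–Schwarz inequality gives
$$w\rho^2\le w(s+r)^2\le(s^2+w\theta^2)\Big(w+\frac{r^2}{\theta^2}\Big)\le\alpha^2\Lambda,\qquad\Lambda=1+\frac{r^2}{\theta^2}. \tag{4.3}$$

Now average over the translation, using polar coordinates around $q$. Use $w\le1$ for $\rho\le\alpha$, and (4.3) for $\rho>\alpha$. The node is counted in $V$ with probability at most
$$\frac{d}{(\alpha_0-\sqrt d)^d}\int_0^{\alpha+r}\rho^{d-1}w^{d/2}\,\mathrm d\rho\le\Big(1+\frac{d\,r}{\alpha}\Big)\frac{\alpha^d\Lambda^{d/2}}{(\alpha_0-\sqrt d)^d}.$$

*All nodes.* The ratio $r/\alpha$ is bounded, and level $j$ has $(\alpha_0/\alpha_j)^de^{o(d)}$ balls. Summing over the levels gives
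$$EV\le\Big(\frac A{A-1}\Big)^d\Lambda^{d/2}e^{o(d)}.$$
Here $\Lambda\to1+(\delta(c)+\zeta)/v(c)$. Take $A$ large, $\lambda$ close to 1 and $\zeta$ small. Markov's inequality proves the cost bound. By (3.1) and Theorem 3.2, it follows that $\gamma_2(c)\le\bar\gamma(c)$.

*The limit.* The maximum entropy property gives $\delta(c)\ge v(c)$. For the converse, let $X$ given $Q$ be normal with mean $Q$ and variance $\sigma^2\le1$, conditioned to lie in $[0,1]$. Given $Q$, the variable $(X-Q)/\sigma$ is a standard normal restricted to an interval of length at least 1 that contains zero. Its entropy and second moment are therefore uniformly bounded. For $0<Q<1$ they converge to those of the standard normal as $\sigma\to0$. Bounded convergence yields
$$h(X|Q)=\tfrac12\ln(2\pi e\sigma^2)+o(1),\qquad E(Q-X)^2=(1+o(1))\sigma^2.$$
Taking $\sigma^2=(1+\varepsilon)v(c)$ with arbitrary $\varepsilon>0$ shows that $\delta(c)/v(c)\to1$. Hence $\bar\gamma(c)\to\frac12\ln2$.

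Finally, $\delta(c)+v(c)\to0$ forces $c'\to\infty$, and $\delta(c')=\delta(c)+v(c)$ for large $c$. Thus $e^{2(c-c')}=v(c')/v(c)\to2$. □

# Chapter 5: Conclusion

For uniform data and queries in the cube and every $L_p$ distance with $1\le p<\infty$, the optimal cost of discarding convex clusters has exponent $\gamma_p(c)$. The degeneration to a linear scan described in [Sch01] persists for exponentially many points and ends at the threshold $c_p$. For the Euclidean distance, the cost is exponential in $d$ for every $c>0$, and its base tends to $\sqrt2$ as $c$ grows.

Linear storage attains the Euclidean threshold and this limit. We have not determined the best exponent under linear storage for finite $c>c_2$, nor above the threshold for $p\ne2$. The behavior at the threshold itself and the extension to dependent coordinates also remain open.
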